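\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\title{A Short Convergence Proof for the Quasi-Newton Primal-Dual Algorithm
with Line Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A line search lets a primal--dual method choose its steps without knowing the
norm of the coupling operator. Wang, Fadili and Ochs combined the line search
of Malitsky and Pock with a quasi-Newton metric. They proved that the iterates
are bounded and cluster only at saddle points, and that they converge if the
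steps are bounded and the dual function is continuous on its domain. We give a
short, self-contained proof of this theorem. It treats the dual update as a
subgradient step, which splits the analysis into a primal and a dual estimate
whose only common term cancels. The proof does not use the continuity
hypothesis. A brief additional argument removes the bound on the steps, so
the unmodified algorithm converges without either hypothesis.
\end{abstract}

\section{Introduction}

Primal--dual splitting methods are a standard tool for large non-smooth convex
problems. Their classical step size rule involves the norm of a linear
operator $K$, which can be costly to compute and is often pessimistic. The
line search of Malitsky and Pock \cite{MP} tests $K$ only along the current
displacement and allows the steps to grow. Wang, Fadili and Ochs \cite{WFO}
added a variable metric, so that the method can also use curvature
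information.

This flexibility makes the analysis longer. For small fixed steps, the
iteration is a proximal point method in a suitable norm \cite{HY}. For the
steps that a line search accepts, the quadratic form defining that norm may be
indefinite. The existing proofs \cite{MP,WFO,ADT} therefore add up four
variational inequalities, regroup the bilinear terms, estimate a cross term
between primal and dual increments, and expand three inner products by the
cosine rule. To obtain convergence of the whole sequence, they then assume
more about the problem or restrict the step size rule.

We keep the Lyapunov function of \cite{MP} and reach it by a shorter route.
Each dual update produces a subgradient at the point where the next dual
update starts. With this subgradient, the next update obeys the textbook
estimate of the \emph{explicit} subgradient method. Moreover, the subgradient
and the extrapolation step add up to $\sigma_kK(x^k-x^{k+1})$, which is the
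vector that the line search controls. Squaring this identity completes the
dual estimate, and no cross term between the two increments ever appears.
The paper contributes the following.
\begin{enumerate}
\item We give a short proof of the main theorem of \cite{WFO} (Theorem~4.2
  there), without its continuity hypothesis. It uses only elementary convex
  analysis.
\item We show separately that the upper bound on the steps can be dropped as
  well.
\item We read off the ergodic rate of \cite{WFO}, with the same constant, from
  the same estimate.
\end{enumerate}

\subsection{Related Work}

\textbf{PDHG with line search.} The underlying method is the primal--dual
hybrid gradient (PDHG) algorithm \cite{CP}. The line search, the Lyapunov
function, its descent property and the averaging behind the ergodic rate are
due to \cite{MP}. They were carried over to variable metrics in \cite{WFO},
under a condition from the theory of variable metric quasi-Fej\'er sequences
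\cite{CV}. Both \cite{MP} and \cite{WFO} assume continuity and bounded steps
for the convergence of the whole sequence. Atenas, Dao and Tam \cite{ADT}, who
allow locally Lipschitz gradients, avoid continuity by changing the algorithm.
Their steps are capped, and the growth factor $\sqrt{1+\theta_{k-1}}$ is
lowered to $\sqrt{1+\gamma\theta_{k-1}}$ with $\gamma<1$; see
\cite[Remark~3.5(iii)]{ADT} for the obstacle at $\gamma=1$. The first case in
our proof of Theorem~\ref{thm:free} uses their idea of exploiting slack in the
growth rule, and the second case deals with vanishing slack. The recent method
of \cite{ABGR} has a purely quadratic Lyapunov function, but it is a different
iteration whose steps are capped in terms of $\|K\|$.

\textbf{Subgradient estimates.} Inequality \eqref{eq:subgrad} below is known
from the analysis of proximal subgradient methods; see \cite{BC}. Malitsky and
Mishchenko \cite[Section~2.1]{MM} analyze adaptive gradient descent by
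starting from the estimate for an explicit step and bounding the squared
gradient through an expanded square and convexity. Our dual estimate applies
this device to the Lagrangian with the primal variable frozen.

\section{Problem Setup}

Let $K\colon X\to Y$ be a linear map between finite dimensional Euclidean
spaces. Let $g\colon X\to(-\infty,+\infty]$ and
$f^*\colon Y\to(-\infty,+\infty]$ be proper, lower semi-continuous (lsc) and
convex, and let $h\colon X\to\mathbb R$ be convex with $L$-Lipschitz gradient.
The problem is
\begin{equation}\label{eq:problem}
  \min_{x\in X}\max_{y\in Y}\ \ip{Kx}{y}+g(x)+h(x)-f^*(y).
\end{equation}
Its saddle points are the pairs $(\hat x,\hat y)$ with
\begin{equation}\label{eq:kkt}
  -K^*\hat y-\nabla h(\hat x)\in\partial g(\hat x),\qquad
  K\hat x\in\partial f^*(\hat y),
\end{equation}
and we suppose that one exists. Each saddle point defines two convex
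functions,
\begin{align*}
  P(x)&:=(g+h)(x)-(g+h)(\hat x)+\ip{K(x-\hat x)}{\hat y},\\
  D(y)&:=f^*(y)-f^*(\hat y)-\ip{K\hat x}{y-\hat y}.
\end{align*}
Both are non-negative by \eqref{eq:kkt}. Their sum is the primal--dual gap.

\section{The quasi-Newton Primal-Dual Algorithm}

For a self-adjoint positive definite $M$, write $\|x\|_M^2=\ip{Mx}{x}$, and
let $\prox^M_{\tau g}(u)$ be the minimizer of
$\tau g+\frac12\|\cdot-u\|_M^2$. We omit $M$ when it is the identity $I$.
Algorithm~\ref{alg} is the method of \cite{WFO} with a constant step ratio
$\beta$, which is the setting of their main theorem.

\begin{algorithm}[ht]
\caption{Quasi-Newton PDHG with line search \cite{WFO}}\label{alg}
Fix $x^1\in X$, $y^0\in Y$, $\sigma_0>0$, $\theta_0\ge0$, $\beta>0$ and
$\mu,\delta\in(0,1)$. For $k=1,2,\dots$:
\begin{enumerate}
\item[(i)] Choose a metric $M_k$ on $X$.
\item[(ii)] Set $y^k=\prox_{\sigma_{k-1}f^*}(y^{k-1}+\sigma_{k-1}Kx^k)$.
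\item[(iii)] Pick
  $\bar\sigma_k\in[\sigma_{k-1},\sqrt{1+\theta_{k-1}}\,\sigma_{k-1}]$. For
  $\sigma_k=\bar\sigma_k,\mu\bar\sigma_k,\mu^2\bar\sigma_k,\dots$ form
  \begin{gather*}
    \theta_k=\sigma_k/\sigma_{k-1},\qquad \tau_k=\beta\sigma_k,\qquad
    \bar y^k=y^k+\theta_k(y^k-y^{k-1}),\\
    x^{k+1}=\prox^{M_k}_{\tau_kg}
      \bigl(x^k-\tau_kM_k^{-1}(K^*\bar y^k+\nabla h(x^k))\bigr),
  \end{gather*}
  and accept the first trial with
  \begin{equation}\label{eq:test}
    \tau_k\sigma_k\|K(x^{k+1}-x^k)\|^2+2\tau_k(h-\ell_k)(x^{k+1})
    \le\delta\|x^{k+1}-x^k\|_{M_k}^2,
  \end{equation}
  where $\ell_k(x):=h(x^k)+\ip{\nabla h(x^k)}{x-x^k}$.
\end{enumerate}
\end{algorithm}

We denote the extrapolation step by
$d^k:=\bar y^k-y^k=\theta_k(y^k-y^{k-1})$. Since
$d^k/\sigma_k=(y^k-y^{k-1})/\sigma_{k-1}$, the optimality condition of
Step~(ii) reads
\begin{equation}\label{eq:v}
  v^k:=Kx^k-d^k/\sigma_k\in\partial f^*(y^k).
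\end{equation}
The upper limit on $\bar\sigma_{k+1}$ makes the slack
$\kappa_k:=1+\theta_k-\theta_{k+1}^2$ non-negative, and
$\sigma_{k+1}=\sigma_k\theta_{k+1}$ gives
\begin{equation}\label{eq:slack}
  \sigma_k(1+\theta_k)=\sigma_{k+1}\theta_{k+1}+\sigma_k\kappa_k.
\end{equation}

\section{Convergence Analysis of Algorithm~\ref{alg}}

How the metrics are produced does not matter for the analysis. All results
below are stated under the following condition, which is Assumption~1 of
\cite{WFO}.

\begin{assum}\label{ass}
The $M_k$ are self-adjoint, and there are $\alpha,C_M>0$ and a summable
sequence $\eta_k\ge0$ such that $\alpha I\preceq M_k\preceq C_MI$ and
$M_{k+1}\preceq(1+\eta_k)M_k$ for all $k$.
\end{assum}

\begin{lemma}\label{lem:steps}
Every line search stops after finitely many trials, and $\inf_k\sigma_k>0$.
\end{lemma}
See Section~\ref{pf:steps} for the proof.

Given a saddle point $(\hat x,\hat y)$, define the non-negative quantities
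\begin{align*}
  E_k&:=\tfrac1\beta\|x^k-\hat x\|_{M_k}^2+\|y^k-\hat y\|^2
        +2\sigma_k\theta_kD(y^{k-1}),\\
  R_k&:=\tfrac{1-\delta}\beta\|x^{k+1}-x^k\|_{M_k}^2+\|d^k\|^2
        +2\sigma_kP(x^{k+1})+2\sigma_k\kappa_kD(y^k).
\end{align*}
By \eqref{eq:v}, $E_k$ is finite for $k\ge2$. So is $E_1$ if
$y^0\in\dom f^*$.

\begin{lemma}\label{lem:energy}
Let $C:=\prod_k(1+\eta_k)<\infty$. For every saddle point and all
$n\ge m\ge1$,
\begin{equation}\label{eq:energy}
  E_{n+1}+\sum_{k=m}^nR_k\le C\,E_m.
\end{equation}
\end{lemma}
This is proved in Section~\ref{pf:energy}. It leads directly to the main
theorem.

\begin{theorem}\label{thm:main}
The sequence $(x^k,y^k)$ of Algorithm~\ref{alg} is bounded, and each of its
cluster points is a saddle point of \eqref{eq:problem}. If
$\sup_k\sigma_k<\infty$, it converges to a saddle point.
\end{theorem}
See Section~\ref{pf:main}. The statement is that of
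\cite[Theorem~4.2]{WFO}, except that the last assertion there also requires
$f^*|_{\dom f^*}$ to be continuous. The remaining hypothesis can be removed
too.

\begin{theorem}\label{thm:free}
The sequence $(x^k,y^k)$ of Algorithm~\ref{alg} converges to a saddle point of
\eqref{eq:problem}, whether or not $(\sigma_k)$ is bounded.
\end{theorem}
The additional argument is in Section~\ref{pf:free}.

\begin{remark}
Unbounded steps can occur. If $g$ is the indicator function of a point, then
\eqref{eq:test} holds for every trial once $k\ge2$, and the largest admissible
choice of $\bar\sigma_k$ makes the steps grow geometrically.
\end{remark}

Lemma~\ref{lem:energy} also contains the rate of \cite[Theorem~4.3]{WFO}.

\begin{theorem}\label{thm:rate}
Let $s_N:=\sum_{k=1}^N\sigma_k$ and
\[
  \bar X^N:=\frac1{s_N}\sum_{k=1}^N\sigma_kx^{k+1},\qquad
  \bar Y^N:=\frac{\sigma_1\theta_1y^0+\sum_{k=1}^N\sigma_k\bar y^k}
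                 {\sigma_1\theta_1+s_N}.
\]
For every saddle point, $P(\bar X^N)+D(\bar Y^N)\le CE_1/(2s_N)$. This bound
is $O(1/N)$ if $y^0\in\dom f^*$.
\end{theorem}
See Section~\ref{pf:rate}.

\section{Conclusion}

Treating the dual update as a subgradient step reduces the analysis of
Algorithm~\ref{alg} to the sum of two short estimates. Under
Assumption~\ref{ass}, the iterates converge whenever a saddle point exists.
With $M_k=I$ and $h=0$, and the roles of the variables exchanged, the same
conclusion applies to the basic method of \cite{MP}. We have not considered
the accelerated variant of \cite{WFO}, in which $\beta$ varies.

\appendix
\section{Preliminaries}

Let $\varphi$ be proper, lsc and convex, and let $u^+=\prox^M_\varphi(u)$. The
point $u^+$ minimizes $\varphi+\frac12\|\cdot-u\|_M^2$, which is $1$-strongly
convex for $\|\cdot\|_M$. Hence, for all $z$,
\begin{equation}\label{eq:three}
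  2\varphi(u^+)+\|u^+-u\|_M^2+\|u^+-z\|_M^2\le2\varphi(z)+\|u-z\|_M^2.
\end{equation}
Now let $M=I$, and let $s\in\partial\varphi(u)$ be a subgradient at the
\emph{starting} point. The first two terms of \eqref{eq:three} add up to at
least
$2\varphi(u)+2\ip{s}{u^+-u}+\|u^+-u\|^2\ge2\varphi(u)-\|s\|^2$. Therefore
\begin{equation}\label{eq:subgrad}
  \|u^+-z\|^2\le\|u-z\|^2-2\bigl(\varphi(u)-\varphi(z)\bigr)+\|s\|^2,
\end{equation}
just as for the explicit step $u-s$.

We use two more standard facts. The descent lemma and convexity give
$0\le(h-\ell_k)(x)\le\frac L2\|x-x^k\|^2$, and the subdifferential of a proper
lsc convex function has a closed graph.

\section{Collection of Proofs}

\subsection{Proof of Lemma~\ref{lem:steps}}\label{pf:steps}

This is the usual backtracking argument. Choose $\rho>0$ with
$\beta(\rho^2\|K\|^2+\rho L)\le\delta\alpha$. By the descent lemma, every
trial value $\sigma_k\le\rho$ satisfies \eqref{eq:test}, so the search stops.
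The accepted value is either $\bar\sigma_k\ge\sigma_{k-1}$ or $\mu$ times a
rejected value. By induction, $\sigma_k\ge\min\{\sigma_0,\mu\rho\}$. \qed

\subsection{Proof of Lemma~\ref{lem:energy}}\label{pf:energy}

It suffices to show
\begin{equation}\label{eq:onestep}
  E_{k+1}+R_k\le(1+\eta_k)E_k,
\end{equation}
because then $E_k+\sum_{j=m}^{k-1}R_j$ grows at most by the factor $1+\eta_k$
from $k$ to $k+1$. We may assume $E_k<\infty$. The term shared by the primal
and the dual estimate is
\[
  c_k:=\sigma_k^2\|K(x^{k+1}-x^k)\|^2
       +2\sigma_k\ip{K(x^{k+1}-\hat x)}{\bar y^k-\hat y}.
\]

\textbf{Primal estimate.} We have $x^{k+1}=\prox^{M_k}_\psi(x^k)$ for
$\psi:=\tau_k(g+\ell_k+\ip{K\,\cdot}{\bar y^k})$. Apply \eqref{eq:three} to
$\psi$ with $z=\hat x$ and add \eqref{eq:test}, which turns
$\ell_k(x^{k+1})$ into $h(x^{k+1})$. Using $\ell_k(\hat x)\le h(\hat x)$ and
dividing by $\beta$, we get
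\begin{multline}\label{eq:primal}
  \tfrac1\beta\|x^{k+1}-\hat x\|_{M_k}^2
  +\tfrac{1-\delta}\beta\|x^{k+1}-x^k\|_{M_k}^2+2\sigma_kP(x^{k+1})\\
  \le\tfrac1\beta\|x^k-\hat x\|_{M_k}^2-c_k.
\end{multline}

\textbf{Dual estimate.} The function
$\varphi(y):=\sigma_k\bigl(D(y)-\ip{K(x^{k+1}-\hat x)}{y-\hat y}\bigr)$
vanishes at $\hat y$ and differs from
$\sigma_k(f^*(y)-\ip{Kx^{k+1}}{y})$ by a constant. Thus
$y^{k+1}=\prox_\varphi(y^k)$, and by \eqref{eq:v} the vector
$s:=\sigma_k(v^k-Kx^{k+1})$ satisfies
\[
  s\in\partial\varphi(y^k),\qquad s+d^k=\sigma_kK(x^k-x^{k+1}).
\]
The inclusion gives
$\ip{s}{d^k}\ge\theta_k(\varphi(y^k)-\varphi(y^{k-1}))$, so squaring the
identity yields
\[
  \|s\|^2\le\sigma_k^2\|K(x^{k+1}-x^k)\|^2-\|d^k\|^2
  -2\theta_k\bigl(\varphi(y^k)-\varphi(y^{k-1})\bigr).
\]
Insert this into \eqref{eq:subgrad} with $u=y^k$ and $z=\hat y$. The values of
$\varphi$ enter as $(1+\theta_k)\varphi(y^k)-\theta_k\varphi(y^{k-1})$, a
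combination that evaluates the affine term of $\varphi$ at $\bar y^k$. Hence
\begin{multline}\label{eq:dual}
  \|y^{k+1}-\hat y\|^2+\|d^k\|^2+2\sigma_k(1+\theta_k)D(y^k)\\
  \le\|y^k-\hat y\|^2+2\sigma_k\theta_kD(y^{k-1})+c_k.
\end{multline}

The right-hand sides of \eqref{eq:primal} and \eqref{eq:dual} add up to $E_k$.
By \eqref{eq:slack} and $M_{k+1}\preceq(1+\eta_k)M_k$, the left-hand sides add
up to at least $E_{k+1}/(1+\eta_k)+R_k$. This implies \eqref{eq:onestep}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

By \eqref{eq:energy} with $m=2$, the $E_k$ with $k\ge2$ are bounded and
$R_k\to0$. Since $M_k\succeq\alpha I$, the iterates are bounded,
$x^{k+1}-x^k\to0$ and $d^k\to0$.

Suppose that $(x^k,y^k)\to(x^*,y^*)$ along an infinite index set $J$. Then
also $x^{k\pm1}\to x^*$ and $\bar y^k\to y^*$ along $J$. The optimality
condition of the primal update is
\[
  \tau_k^{-1}M_k(x^k-x^{k+1})-K^*\bar y^k-\nabla h(x^k)\in\partial g(x^{k+1}).
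\]
The sequences $(M_k)$ and $(1/\sigma_k)$ are bounded. Passing to the limit
along $J$ here and in \eqref{eq:v} shows that $(x^*,y^*)$ satisfies
\eqref{eq:kkt}.

We may therefore define $D$ and $E_k$ with $(\hat x,\hat y)=(x^*,y^*)$. The
subgradient inequality for \eqref{eq:v} gives
\begin{equation}\label{eq:gap}
  0\le D(y^k)\le\ip{v^k-K\hat x}{y^k-\hat y}\qquad(k\ge1).
\end{equation}
Along $J$ we have $v^{k-1}\to K\hat x$, and so $D(y^{k-1})\to0$. If
$(\sigma_k)$ is bounded, then so is
$\sigma_k\theta_k=\sigma_k^2/\sigma_{k-1}$, and $E_k\to0$ along $J$. Since
$E_n\le CE_m$ for all $n>m$, it follows that $E_n\to0$. Thus
$(x^n,y^n)\to(x^*,y^*)$. \qed

\subsection{Proof of Theorem~\ref{thm:free}}\label{pf:free}

From $\theta_{k+1}^2\le1+\theta_k$ we get $\theta_k\le\max\{\theta_0,2\}$ by
induction. Choose an infinite set $J$ along which $(x^{k+1},y^{k+1})$
converges. If $\kappa_k\not\to0$, choose it so that also
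$\inf_{k\in J}\kappa_k>0$. By Theorem~\ref{thm:main} the limit
$(\hat x,\hat y)$ is a saddle point, and we use it to define $D$, $E_k$ and
$R_k$. The last term of $E_{k+1}$ is $2\theta_{k+1}^2\sigma_kD(y^k)$. It
therefore suffices to show that $\sigma_kD(y^k)\to0$ along $J$: then
$E_{k+1}\to0$ along $J$, and \eqref{eq:energy} gives $E_n\to0$ as before.

\textbf{Case 1: $\kappa_k\not\to0$.} The claim follows from
$2\kappa_k\sigma_kD(y^k)\le R_k\to0$.

\textbf{Case 2: $\kappa_k\to0$.} Now $t:=\liminf\theta_k\in[0,\infty)$
satisfies $t^2=1+t$, so $t=(1+\sqrt5)/2$. Hence
$\sigma_{k+1}\ge\frac32\sigma_k$ for all large $k$. By \eqref{eq:test} and
$h\ge\ell_k$,
\[
  e_k:=\sigma_k\|K(x^{k+1}-x^k)\|
  \le\sqrt{\delta/\beta}\,\|x^{k+1}-x^k\|_{M_k}\to0.
\]
Telescope $Kx^k-Kx^{n+1}$ and let $n\to\infty$ in $J$. For all large $k$ this
gives
\[
  \sigma_k\|Kx^k-K\hat x\|\le\sum_{j\ge k}\frac{\sigma_k}{\sigma_j}\,e_j
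  \le3\sup_{j\ge k}e_j.
\]
By \eqref{eq:v},
$\sigma_k\|v^k-K\hat x\|\le\|d^k\|+3\sup_{j\ge k}e_j\to0$. As $(y^k)$ is
bounded, \eqref{eq:gap} yields $\sigma_kD(y^k)\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{pf:rate}

We average as in \cite{MP}. Taking $m=1$ and $n=N$ in \eqref{eq:energy} gives
\[
  \sum_{k=1}^N\sigma_kP(x^{k+1})+\sum_{k=1}^N\sigma_k\kappa_kD(y^k)
  +\sigma_{N+1}\theta_{N+1}D(y^N)\le\tfrac12CE_1.
\]
The weights on the values of $D$ are non-negative. By \eqref{eq:slack} they
sum to $\sigma_1\theta_1+s_N$, and the corresponding weighted sum of the
points $y^k$ is $\sigma_1\theta_1y^0+\sum_{k=1}^N\sigma_k\bar y^k$. By
Jensen's inequality, the left-hand side is at least
$s_NP(\bar X^N)+(\sigma_1\theta_1+s_N)D(\bar Y^N)$. The theorem follows from
$D\ge0$ and $s_N\ge N\inf_k\sigma_k$. \qed

\end{document}
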